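# Optimal generators of conditional Wasserstein GANs with full gradient penalty can miss the posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional Wasserstein GAN whose critic is 1-Lipschitz in both the inferred vector and the measurement (full gradient penalty, Full-GP) minimizes the Wasserstein distance between joint laws. Ray, Murgoitio-Esandi, Dasgupta and Oberai stated that its optimal generators converge to the posterior at every measurement of positive density. Two examples are constructed here in which the optimal generators, and all generators within a constant factor of the optimal loss, fail to converge at almost every measurement. Both concern the population loss, a Gaussian latent vector and a singular joint law.

In the first example the generators are piecewise affine with $n$ convex cells, and the posterior has one more dimension than the latent vector. The product of the Full-GP and partial-penalty losses is shown to be at least of order $1/n$, and this trade-off is sharp. In the second example the unknown and the measurement are scalars, the generators are ReLU networks with one hidden layer, and the latent dimension is arbitrary. In both, minimizing the partial-penalty loss recovers the posterior in mean. Two convergence theorems show that the examples lie on the boundary between failure and convergence in mean.

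## 1. Introduction

In a probabilistic inverse problem one seeks the law of an unknown vector given a measurement. A conditional generative model learns this posterior from simulated pairs and is then evaluated at the measurement that was observed. Its training loss averages over all measurements, so accuracy at a particular one requires a separate argument.

Adler and Öktem [2] trained a conditional Wasserstein GAN (cWGAN) with a critic that is Lipschitz in the inferred vector only. This partial gradient penalty (Partial-GP) targets the mean Wasserstein distance between posteriors. Ray et al. [1] made the critic Lipschitz in both arguments. Their Full-GP loss is the Wasserstein distance between joint laws, which is also used in [3, 4]. Theorem 4.1 of [1] states that the minimizers of this loss converge to the posterior at each measurement of positive density as the number of parameters grows. It is presented as a stronger guarantee than Partial-GP provides.

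A small joint loss is known to be insufficient for this conclusion. Chemseddine et al. [5] showed that the joint distance is at most the mean posterior distance and can be strictly smaller. Moreover, couplings induced by maps are dense when the first marginal has no atoms (see [6]), so a generator that ignores its latent input can have a small joint loss. Positive results therefore assume that the generators are uniformly regular in the measurement. Blanchet et al. [7] control the adapted Wasserstein distance by the ordinary one for laws with Lipschitz kernels. Altekrüger et al. [8] and Hagemann et al. [9] obtain pointwise guarantees under uniform Lipschitz and Hölder bounds.

These results do not decide the statement in [1], which concerns *minimizers*. Rapid oscillation in the measurement uses up capacity, and one could expect an optimal generator to avoid it. In this work we show that optimality can force it. To our knowledge, these are the first examples in which this happens for standard generator families.

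Our first example has a posterior that is the law of $(U,yU)$, where $U$ has one more dimension than the latent vector. For piecewise affine generators with $n$ convex cells, we determine the trade-off between the two losses up to constants. The best Full-GP loss has order $1/n$, and reaching that order leaves a posterior error of order one. The best Partial-GP generators have mean posterior error $O(n^{-1/2})$. Counting affine pieces and using sawtooth maps are techniques of Bailey and Telgarsky [10] for unconditional generators; see also [11]. The new ingredient is a bound on the mass of each piece that uses the joint and conditional couplings together.

Our second example uses ReLU networks with one hidden layer and a Gaussian latent vector of any fixed dimension. It satisfies all the assumptions of [1]. Yet every sequence of minimizers fails to recover the probabilities of two posterior modes, at almost every measurement.

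Finally, we show that there is no room to strengthen the examples in two directions. If the measurement density is bounded, any generators from these families with loss $o(1/n)$ converge in mean. If it also has bounded variation, uniformly bounded generators with vanishing loss can be made to converge in mean by a rank-one change of their first layer. The price is an arbitrarily slowly growing factor in the loss.

Section 2 fixes the notation. Sections 3 and 4 treat the two examples. Section 5 proves the convergence theorems and compares the two penalties, and Section 6 concludes.

## 2. Background

### 2.1. Problem setup

Let $(X,Y)\in\mathbb R^{N_X}\times\mathbb R^{N_Y}$ have a law $\mu$ with finite first moment. Write $\mu_Y$ for the law of the measurement and $\mu_y$ for the posterior given $Y=y$. The latent vector $Z$ is independent of $Y$ and has the standard Gaussian law $\gamma$ on $\mathbb R^r$, where $r=N_Z\ge1$ is fixed. For a generator $g$, let $\mu^g_y$ be the law of $g(Z,y)$ and $\mu^g$ the law of $(g(Z,Y),Y)$.

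As in the analysis of [1], we use population losses with exact Lipschitz constraints. The Full-GP and Partial-GP losses are

$$w(g)=W_1(\mu^g,\mu),\qquad v(g)=\int W_1(\mu^g_y,\mu_y)\,d\mu_Y(y).$$

The posterior error at $y$ and its mean are

$$e_y(g)=\inf\mathbb E\min(|X'-X''|,1),\qquad e(g)=\int e_y(g)\,d\mu_Y(y),$$

where the infimum is over couplings of $\mu^g_y$ and $\mu_y$. Clearly $w\le v$ and $e\le v$.

Put $k(y;q)=\int q\,d\mu_y$ and $k^g(y;q)=\int q\,d\mu_y^g$. The truncated distance metrizes weak convergence, so $e_y(g_n)\to0$ is equivalent to

$$k^{g_n}(y;q)\to k(y;q)\quad\text{for all }q\in C_b(\mathbb R^{N_X}).\tag{1}$$

### 2.2. Generator families

Let $\mathcal A_n$ be the set of continuous generators whose domain can be divided into at most $n$ closed convex cells with disjoint interiors, on each of which the generator is affine. It contains the ReLU networks of any depth with at most $n$ activation regions. Let $\mathcal S_n$ be the set of networks with one hidden layer,

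$$g(z,y)=\ell_0(z,y)+\sum_{i=1}^n\alpha_i\,\ell_i(z,y)_+,\qquad \ell_0,\dots,\ell_n\text{ affine}.$$

Our lower bounds place no restriction on the weights. We call a sequence *near-optimal* if its losses are within a constant factor of the infima over the respective families.

Theorem 4.1 of [1] makes three assumptions:

1. Each family contains a minimizer $g_n^*$ of $w$, and $w(g_n^*)\to0$.
2. The conditional expectations in (1) are uniformly bounded. This always holds.
3. The measure $\mu_Y$ has a bounded density $p$.

Its conclusion is that $g_n^*$ satisfies (1) whenever $p(y)\ne0$.

**Remark 2.1.** The proof in [1] smooths $k^{g_n}(\cdot\,;q)$ and infers from uniform boundedness that one smoothing radius works for all $n$. Boundedness does not supply the equicontinuity used in this step.

## 3. A trade-off between the joint loss and the posterior error

Let $U\in\mathbb R^{r+1}$ have independent coordinates, the first $r$ standard Gaussian and the last uniform on $[0,1]$. Let $Y$ be independent of $U$ and uniform on $[0,1]$, and set

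$$X=(U,YU).\tag{2}$$

One may think of a strain–stress pair for which only the modulus is measured. The posterior is Lipschitz in $y$ with respect to $W_1$. We split generators as $g=(g',g'')$ in accordance with (2).

A flat piece can follow the support of $\mu$ over a long range of $U$ only if its range of $Y$ is short. The next lemma makes this precise.

**Lemma 3.1.** *Let $g$ be affine on a convex body $\Pi\subset\mathbb R^r\times\mathbb R$. Suppose that $|g''-yg'|\le\tau$ on a subset of relative volume at least $\beta>0$. Let $\ell$ be the length of the projection of $\Pi$ on the $y$-axis, and let $b=\operatorname{diam}g'(\Pi)$. Then $\ell b\le C(r,\beta)\tau$.*

*Proof.* We use the Remez inequality of Brudnyi and Ganzburg [13]. If $Q$ is a real polynomial of degree at most $m$, and $E$ is a subset of positive volume of a convex body $\Pi\subset\mathbb R^d$, then

$$\sup_\Pi|Q|\le(4d|\Pi|/|E|)^m\sup_E|Q|.$$

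Applying this to the components of $Q=g''-yg'$ gives $|Q|\le C\tau$ on $\Pi$. For points $\zeta_1,\zeta_2\in\Pi$ with last coordinates $y_1,y_2$,

$$Q(\zeta_1)+Q(\zeta_2)-2Q\big(\tfrac{\zeta_1+\zeta_2}2\big)=-\tfrac12(y_1-y_2)\big(g'(\zeta_1)-g'(\zeta_2)\big).$$

Thus $|h_y||Lh|\le C\tau$ for all $h\in\Pi-\Pi$, where $L$ is the linear part of $g'$ and $h_y$ is the last coordinate of $h$.

Choose $h,h'\in\Pi-\Pi$ with $|h_y|=\ell$ and $|Lh'|=b$. If $|Lh|\ge b/2$ or $|h'_y|\ge\ell/2$, we are done. Otherwise their midpoint $h''$ has $|h''_y|\ge\ell/4$ and $|Lh''|\ge b/4$. ∎

**Theorem 3.1.** *For problem (2) and each $\delta\in(0,1]$, there is $c=c(r,\delta)\in(0,1]$ with the following property. Let $g\in\mathcal A_n$ and $\epsilon\in(0,1]$. If $e_y(g)\le\epsilon$ on a set $E\subset[0,1]$ of measure at least $\delta$, then*

$$w(g)\big(w(g)+\epsilon\big)\ge c/n.\tag{3}$$

*Proof.* Write $w=w(g)$. We may assume $w\le1$. After replacing $\epsilon$ by $\max(\epsilon,w)$, it suffices to prove $nw\epsilon\ge c$. Constants depend only on $r$ and $\delta$.

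By measurable selection and gluing of optimal couplings [12], we can construct $(U_1,Y_1)$ and $U_2$ together with $(Z,Y)$ so that both $(U_1,Y_1)$ and $(U_2,Y)$ have the law of $(U,Y)$, and the variables

$$D_1=|(g(Z,Y),Y)-(U_1,Y_1U_1,Y_1)|,\qquad D_2=\min(|g'(Z,Y)-U_2|,1)$$

satisfy $\mathbb ED_1=w$ and $\mathbb E[D_2\mid Y=y]\le e_y(g)$. Put $A=8/\delta$. By Markov's inequality, for a large constant $R$ the event

$$\Omega=\{Y\in E,\ D_1\le Aw,\ D_2\le A\epsilon,\ \max(|Z|,|U_1|,|U_2|)\le R\}$$

has probability at least $\delta/2$. On $\Omega$,

$$|g''-Yg'|\le|g''-Y_1U_1|+|Y_1-Y||U_1|+|U_1-g'|\le(R+2)Aw.$$

Let $\Pi_j$ be the intersections of the cells with $\{|z|\le R,\ 0\le y\le1\}$, and put $P_j=\mathbb P(\Omega,\ (Z,Y)\in\Pi_j)$. Take $\beta=\delta/(4(2R)^r)$. The cells with $P_j\le\beta|\Pi_j|$ contribute at most $\delta/4$ to $\sum_jP_j$. Since the density of $(Z,Y)$ is at most one, Lemma 3.1 applies to every other cell and gives $\ell b\le Cw$. We claim that each such cell satisfies

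$$P_j\le Cw\epsilon.\tag{4}$$

On the event defining $P_j$, the variable $Y_1$ lies in a fixed interval of length $\ell+2Aw$, and $U_1$ lies in a fixed ball of radius $b+Aw$. They are independent, and $U_1$ has a bounded density in dimension at least two. Hence

$$P_j\le C(\ell+w)\min(1,b+w)^2\le Cw\min(1,b+w).$$

This proves (4) if $b\le\epsilon$ or $A\epsilon\ge1$.

In the remaining case, $|g'-U_2|\le A\epsilon$ on $\Omega$. For fixed $y$, the map $g'(\cdot,y)$ sends the section of $\Pi_j$ into a hyperplane of $\mathbb R^{r+1}$, and the image has diameter at most $b$. The points of norm at most $R$ within $A\epsilon$ of this image have volume at most

$$2A\epsilon\,(b+2A\epsilon)(2R)^{r-1}\le C\epsilon b.$$

Since $U_2$ is independent of $Y$, we get $P_j\le C\ell\epsilon b\le Cw\epsilon$.

Summing (4) over the cells gives $\delta/4\le Cnw\epsilon$. ∎

The bound is attained for every order of the loss between $1/n$ and $n^{-1/2}$.

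**Theorem 3.2.** *For problem (2) there is $C=C(r)$ such that, for $n\ge C$ and $1\le J\le\sqrt n$, some $g\in\mathcal A_n$ satisfies*

$$w(g)\le CJ/n,\qquad v(g)\le C/J.$$

*Proof.* It suffices to construct, for each integer $N$ and $1\le J\le\sqrt N$, a generator with $O(N)$ cells, $w\le CJ/N$ and $v\le C/J$. Put

$$t=Ny+Jz_1,\qquad u=(z,\operatorname{dist}(t,2\mathbb Z)),\qquad g^0=(u,\lfloor t\rfloor u/N).$$

At $(Z,Y)$, the mean distance between $g^0$ and $(u,Yu)$ is at most $CJ/N$.

Given $Z$, the integer values of $t$ cut $[0,1]$ into intervals of length $1/N$ and at most two shorter ones. Let $Y'$ be a fresh uniform point of the interval containing $Y$. On the full intervals the last coordinate of $u$ is uniform, and we put $u'=u$. On the shorter ones, we replace that coordinate by a fresh uniform variable. Then $(u',Y')$ has the law of $(U,Y)$. This coupling costs at most $C/N$, so $w(g^0)\le CJ/N$.

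Given $Y=y$, the integer values of $t$ cut the $z_1$-axis into intervals of length $1/J$. Averaging the Gaussian density over each of them changes it by at most $C/J$ in $L^1$. We can therefore choose $Z_1'$ in the same interval as $Z_1$, uniform given that interval, with $\mathbb P(Z_1'\ne Z_1)\le C/J$. Let $Z_1''$ be a fresh Gaussian variable conditioned on the same interval. Then

$$(Z_1'',Z_2,\dots,Z_r,\operatorname{dist}(Ny+JZ_1',2\mathbb Z))$$

has the law of $U$ and is at mean distance at most $C/J$ from $u$. Thus $v(g^0)\le C/J+CJ/N\le C/J$.

It remains to make the generator continuous. In the coordinates $(z,t)$, cut the box $[-\sqrt N,\sqrt N]^r\times[-N,2N]$ at $t\in\mathbb Z$ and at $t\in\mathbb Z-N^{-4}$. Use the standard triangulation of the resulting boxes and interpolate $g^0$ at the vertices. Extend the result by nearest-point projection onto the large box.

This gives a continuous $g$ with $O(N)$ cells and $|g|\le C\sqrt N$. It equals $g^0$ outside an event of probability $N^{-4}+2re^{-N/2}$. Since $\mathbb E|g^0|^2\le C$, the Cauchy–Schwarz inequality gives $\mathbb E|g-g^0|\le C/N$. ∎

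**Corollary 3.1.** *For problem (2), $\inf_{\mathcal A_n}w\asymp1/n$. Let $g_n\in\mathcal A_n$ satisfy $w(g_n)\le K/n$, with $K\ge1$ fixed. For each $\delta\in(0,1]$ and all large $n$,*

$$e_y(g_n)>\frac{c(r,\delta)}{2K}\quad\text{outside a set of measurements of measure less than }\delta.$$

*In particular, along every subsequence, (1) fails at almost every $y\in[0,1]$.*

*Proof.* The first statement follows from Theorem 3.1 with $\epsilon=1$ and Theorem 3.2 with $J=1$. If the second failed, (3) would give $K^2/n\ge c/2$, which is false for large $n$. By Fatou's lemma, the set where $e_y(g_n)\to0$ along a given subsequence has measure at most $\delta$, for every $\delta$. ∎

## 4. Divergence of optimal generators with one hidden layer

We now measure capacity by the number of parameters and allow any latent dimension. The main result of this section is Theorem 4.1. Its proof shows that, after magnification, a near-optimal generator selects its mode by a deterministic rule applied to a Gaussian perturbation of the measurement. Such a rule cannot produce constant mode probabilities of one half.

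### 4.1. The inverse problem

Let $Y$ be uniform on $[0,1]$, and let

$$\mu_y=\tfrac12\delta_{f_0(y)}+\tfrac12\delta_{f_1(y)}.\tag{5}$$

We construct $f_0$ and $f_1$ in stages. Start from $f_i^{(1)}=i$ and $D_1=0$. For $s\ge2$ put

$$D_s=2s4^s+D_{s-1}^2,\qquad N_s=D_s^s,\qquad\Delta_s=s/N_s.$$

For $i\in\{0,1\}$ and $0\le j<N_s$, define the levels of stage $s$ by

$$\xi_{ij}=\Delta_s\left(4^s\left\lfloor\frac{f_i^{(s-1)}(j/N_s)}{4^s\Delta_s}\right\rfloor+2^{\,i+2(j\bmod s)}\right).\tag{6}$$

Let $\bar f_i^{(s)}$ equal $\xi_{ij}$ on $[j/N_s,(j+1)/N_s)$. Obtain $f_i^{(s)}$ from it by replacing each jump with a linear ramp over the last fraction $1/D_s$ of the preceding interval.

By induction, consecutive levels differ by at most $D_s/N_s$, the function $f_i^{(s)}$ is $D_s^2$-Lipschitz, and

$$\|f_i^{(s)}-f_i^{(s-1)}\|_\infty\le D_s^{1-s},\qquad\|f_i^{(s)}-\bar f_i^{(s)}\|_1\le1/N_s.$$

Since $D_2=64$ and $D_{s+1}\ge D_s^2$, the uniform limits $f_i$ exist and satisfy

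$$|f_i-i|\le\tfrac1{32},\qquad|\xi_{ij}-i|\le\tfrac1{32},\qquad\|f_i-\bar f_i^{(s)}\|_1\le2/N_s.\tag{7}$$

They are Hölder continuous of every order $\alpha<1$, because $\sum_sD_s^{(1-s)(1-\alpha)+2\alpha}<\infty$.

Consider the generator that ignores $z$ and equals $\xi_{0j}$ and $\xi_{1j}$ on the two halves of the $j$th interval. By (7), its loss is at most $3/N_s$. Replacing each jump with a ramp of width $N_s^{-2}$ uses two neurons per jump and adds at most $4/N_s$. Hence there is a network with

$$g\in\mathcal S_{4N_s},\qquad w(g)\le7/N_s,\qquad|g|\le2,\tag{8}$$

whose parameters are bounded by $2N_s^2$.

### 4.2. Networks with almost integer values

For an affine function $u$ of $z$, write $\|u\|=(u(0)^2+|\nabla u|^2)^{1/2}$. The first lemma will show that distinct kinks of a network rarely come close by accident.

**Lemma 4.1.** *Let $u_1,\dots,u_n$ be affine functions on $\mathbb R^r$, and let $M\ge2$, $\eta>0$ and $0<\rho\le1$. Let $H$ be the set of $z$ with $|z|\le M$ such that at most $M^2$ indices satisfy $|u_j(z)|\le1$, and some index satisfies both $|u_j(z)|\le\eta$ and $\|u_j\|\ge\rho$. Then $\gamma(H)\le C(r)M^4\eta/\rho$.*

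*Proof.* Put $\tau=\rho/(4M\sqrt r)$. We may assume $\eta\le\tau$. An index as in the last condition satisfies $\rho\le\eta+(M+1)|\nabla u_j|$, so some partial derivative of $u_j$ has modulus at least $\tau$.

Fix a line parallel to a coordinate axis. Consider the indices whose slope along it has modulus at least $\tau$ and whose interval $I_j=\{|u_j|\le\eta\}$ meets $H$. The larger intervals $I_j'=\{|u_j|\le\tau\}$ lie in $[-M-2,M+2]$.

No point lies in more than $M^2$ of the $I_j'$. Indeed, if several share a point, the shortest lies in the threefold dilates of them all. It therefore contains a point of $H$ where all the corresponding $|u_j|$ are at most $3\tau\le1$.

It follows that $\sum|I_j|\le(\eta/\tau)M^2(2M+4)$. Integrate over the lines and sum over the $r$ directions. ∎

In the next lemma all objects depend on $s$, and limits are taken as $s\to\infty$. A *wall* is a pair $(b,J)$ consisting of an affine function $b$ of $z$ and a nonzero integer $J$.

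**Lemma 4.2.** *Let $N\to\infty$, and let $G(z,t)$, $t\in\mathbb R$, be a scalar network in $\mathcal S_n$ with $n\le KN$ and $K$ fixed. Let $a$ be uniform on $[0,N]$ and independent of $Z$. Suppose that $\mathbb E\operatorname{dist}(G(Z,a),\mathcal V)\to0$ for sets $\mathcal V\subset\mathbb Z$.*

*Then there are $M\to\infty$ and a list of at most $n$ walls such that $(Z,a)$ is regular with probability tending to one. Here $(z,a)$ is regular if some step function $h:(a-M,a+M)\to\mathcal V$ has the following properties.*

1. *$|G(z,\cdot)-h|<1/2$ outside a set of measure at most $1/M$.*
2. *The wall positions $b(z)$ in this interval are distinct and are exactly the jump points of $h$. The jump at $b(z)$ equals $J$.*

*Proof.* Choose integers $M\to\infty$ so slowly that $M^2\le N$ and the mean distance in the hypothesis is at most $\epsilon:=\exp(-M^5)$. Write

$$G(z,t)=G_0(z)+\alpha_0t+\sum_i\alpha_i(t-b_i(z))_+,$$

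with at most $n$ terms and affine $b_i$.

We first group the neurons. Call $i$ *sparse* if at most $M^2$ indices satisfy $\|b_j-b_i\|\le M^{-10}$. Consider the $M^4$ disjoint ranges $(M^{-10}\rho,\rho]$ with $\rho=M^{-10l}$ and $1\le l\le M^4$. For a sparse $i$, at most $M^2$ of them contain a distance $\|b_j-b_i\|$. We can thus fix a range for which this happens for at most $n/M^2$ sparse indices. Call these indices *exceptional*, and call the other sparse indices *clean*.

For clean $i$, put

$$S_i=\{j:\|b_j-b_i\|\le\rho\}=\{j:\|b_j-b_i\|\le M^{-10}\rho\}.$$

If $j\in S_i$ is clean, then $S_j=S_i$. The clean indices therefore fall into classes. Choose one representative $i$ from each class and define the affine function

$$J_i(z)=\sum_{j\in S_i}\alpha_j\big(b_i(z)-b_j(z)\big).$$

Let $\bar J_i$ be an integer nearest to $J_i(0)$. The walls are the pairs $(b_i,\bar J_i)$ with $\bar J_i\ne0$. Put $\eta=M^{-6}\rho$, and note that $\epsilon^{1/4}/\eta\to0$.

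Let $W=[a-3M,a+3M]$. Given $z$, each $b_i(z)$ lies in $W$ with probability at most $6M/N$. The following events hold with probability tending to one.

- **(a)** We have $|z|\le M$ and $W\subset[0,N]$, at most $M^2$ indices have $b_i(z)\in W$, and $\int_W\operatorname{dist}(G(z,t),\mathcal V)\,dt\le\sqrt\epsilon$.
- **(b)** No exceptional index has $b_i(z)\in W$.
- **(c)** If $|b_i(z)-a|\le2M$ and $\|b_j-b_i\|\ge\rho$, then $|b_j(z)-b_i(z)|>\eta$.
- **(d)** No representative with $b_i(z)\in W$ has both $|\nabla J_i|\ge1/(4M)$ and $\operatorname{dist}(J_i(z),\mathbb Z)\le\epsilon^{1/4}$.

Indeed, (a) follows from Markov's inequality, and (b) fails with probability at most $6K/M$. Lemma 4.1, applied for each $i$ to $u_j=b_j-b_i$, shows that (a) holds and (c) fails with probability $O(1/M)$. Finally, a Gaussian variable with standard deviation at least $1/(4M)$ has density $O(M)$ modulo one. So (d) fails with probability $O(M^2\epsilon^{1/4})$.

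Assume (a)–(d). Since $|u(z)|\le2M\|u\|$, every index with $|b_i(z)-a|\le2M$ is sparse by (a), and hence clean by (b). The kinks in $[a-M-2,a+M+2]$ therefore belong to clusters $\{b_j(z):j\in S_i\}$, each with one representative. These clusters have diameter at most $2M^{-3}\eta$ and total length at most $1/M$. By (c), the gaps beside them are longer than $\eta$.

On each of these gaps, truncated to $W$, the function $G(z,\cdot)$ is affine and has mean distance at most $\sqrt\epsilon/\eta$ from $\mathcal V$. The same holds on the whole interval if there is no kink. An affine function with oscillation $L$ has mean distance at least $c\min(L,1)$ from $\mathbb Z$. Thus $G$ stays within $C\sqrt\epsilon/\eta$ of one element of $\mathcal V$ on each gap. Let $h$ take these values, switching at the representatives' kinks. Property 1 follows.

The affine pieces on the two sides of a cluster, extended to $t=b_i(z)$, differ there by exactly $J_i(z)$. Hence the jump of $h$ is within $C\sqrt\epsilon/\eta\le\epsilon^{1/4}$ of $J_i(z)$. By (d), $|J_i(z)-J_i(0)|\le1/4$, so this jump equals $\bar J_i$. ∎

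### 4.3. Divergence

Let $q$ be the continuous function that is $0$ below $1/4$, is $1$ above $3/4$, and is affine in between. For problem (5), $k(y;q)=1/2$ for all $y$.

**Theorem 4.1.** *Fix any latent dimension $r\ge1$ and any $K\ge1$. For problem (5), let $g_s$ be ReLU networks with one hidden layer of at most $KN_s$ neurons, and suppose that $w(g_s)\le K/N_s$. Then, for every $E\subset[0,1]$ of positive measure,*

$$\liminf_{s\to\infty}\int_E|k^{g_s}(y;q)-k(y;q)|\,dy>0.$$

*Proof.* Put $\varepsilon_s(y)=|k^{g_s}(y;q)-1/2|$ on $[0,1]$ and $\varepsilon_s=1$ elsewhere. Suppose that $\int_E\varepsilon_s\to0$ along a subsequence. Write $N=N_s$. Constants may depend on $r$, $K$ and $E$.

*Step 1: codes.* Put $G(z,t)=g_s(z,t/N)/\Delta_s$. Say that an integer has *code* $(i,j)\in\{0,1\}\times\mathbb Z/s\mathbb Z$ if it is congruent to $2^{i+2(j\bmod s)}$ modulo $4^s$. Give the same code to real numbers at distance less than $1/2$ from it. Let $\mathcal V$ be the set of integers that have a code, and define

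$$\Gamma(z,t)=\min_{i,j}\big\{s\,|G(z,t)-\xi_{ij}/\Delta_s|+|t-j|\big\}.$$

By (7), $\mu^{g_s}$ is within $(K+2)/N$ in $W_1$ of the joint law built from the step functions $\bar f_i^{(s)}$. Therefore $\mathbb E\,\Gamma(Z,a)\le C$ for $a$ uniform on $[0,N]$. In particular $\mathbb E\operatorname{dist}(G(Z,a),\mathcal V)\le C/s$, and Lemma 4.2 applies. We also record a consequence of (6) and (7):

> **(∗)** If $\Gamma(z,t)<s/2$, then $G(z,t)$ has code $(i,j\bmod s)$ for an integer $j$ with $|t-j|\le\Gamma(z,t)$, and $|g_s(z,t/N)-i|<1/4$.

The differences $2^l-2^{l'}$, for $l\ne l'$ in $\{0,\dots,2s-1\}$, are distinct and nonzero modulo $4^s$. So a wall either never changes the code, or has the same left code and the same right code in every regular window in which it occurs. Keep only the walls of the second kind.

*Step 2: choice of a window.* Call a wall *steep* if $|\nabla b|>\sqrt s$. For each other wall and each of its two codes, attach the wall to the pair $(i,j)\in\{0,1\}\times\mathbb Z$ that represents this code and has $j$ nearest to $b(0)$. Let $m_j$ count the attachments to $(0,j)$ and $(1,j)$. Then $\sum_jm_j\le2KN$.

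Let $T\to\infty$ slowly, with $T\le\min(M,s^{1/8})$. Call $(z,a)$ *good* if it is regular, $|z|\le T$, and no steep wall with $|b(z)-a|\le T$ has a code $(i,j\bmod s)$ with $|j-a|\le T$.

For a steep wall, $\operatorname{dist}(b(Z),j+s\mathbb Z)\le2T$ has probability at most $CT/\sqrt s$. The last requirement therefore fails with probability at most $CT^2/\sqrt s$, and $(Z,a)$ is good with probability tending to one.

Suppose that $(z,a)$ is good and $|j-a|\le T$. Then every wall with $|b(z)-a|\le T$ and code $(i,j\bmod s)$ is attached to $(i,j)$, since $|b(0)-j|\le2T+T\sqrt s<s/2$.

Put $\psi(t)=\mathbf 1_{[0,N]}(t)\,\mathbb E\,\Gamma(Z,t)+m_{\lfloor t\rfloor}$, so that $\|\psi\|_{L^1(\mathbb R)}\le CN$. We can choose $a=a_s\in[T,N-T]$ such that

$$\gamma\{z:(z,a)\text{ is good}\}\to1,\qquad\int_{-T}^T\varepsilon_s\Big(\frac{a+\tau}N\Big)\,d\tau\to0,\tag{9}$$

$$\int_{-L}^L\psi(a+\tau)\,d\tau\le CL\quad\text{for all }L>0.\tag{10}$$

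To see this, note that the Hardy–Littlewood maximal inequality gives (10) outside a set of $a$ of measure $|E|N/2$. The first condition in (9) excludes measure $o(N)$. The second excludes measure $o(N)$ from the set $NE$, because

$$\int_E\int_{-T}^T\varepsilon_s(y+\tau/N)\,d\tau\,dy\le2T\Big(\int_E\varepsilon_s+\sup_{|h|\le T/N}|(E+h)\setminus E|\Big),$$

which tends to zero if $T$ grows slowly enough.

*Step 3: passage to the limit.* For $(i,j)\in\{0,1\}\times\mathbb Z$, let $F_{ij}^s(z,\tau)$ be the indicator that $G(z,a+\tau)$ has code $(i,(\lfloor a\rfloor+j)\bmod s)$. Convergence below is in the measure $\lambda=\gamma\otimes d\tau$, on bounded ranges of $\tau$.

By (10), at most $C(|j|+1)$ walls are attached to $(i,\lfloor a\rfloor+j)$. For good $z$, large $s$ and $|\tau|<T$, apart from a set of $\tau$ of measure $1/M$,

$$F^s_{ij}(z,\tau)=\kappa_s(z)+\sum_l\varsigma_l\,\mathbf 1\{\tau>b_l(z)-a\}.$$

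The sum runs over those walls, and $\kappa_s(z)$ is an integer. The sign $\varsigma_l$ is $+1$ or $-1$ according as the code lies on the right or the left of the wall.

Pass to a diagonal subsequence along which, for each $(i,j)$, the number of walls and their signs are eventually constant, and each $b_l-a$ either converges or tends to infinity in norm. In the latter case $|b_l(Z)-a|\to\infty$ in probability, and we absorb the value of that term at $\tau=0$ into $\kappa_s$. Thus $F^s_{ij}-\kappa_s$ converges to a finite sum

$$\Phi_{ij}(z,\tau)=\sum_l\varsigma_l\,\mathbf 1\{\tau>\theta_l+\sigma_l\cdot z\}.\tag{11}$$

Fix $L>2|j|+2$. For large $s$, (∗) shows that $\Gamma(z,a+\tau)\ge L/2$ wherever $F^s_{ij}=1$ and $L\le|\tau|\le2L$. By (10), the average of $F^s_{ij}$ over this region is at most $C/L$.

On the other hand, $\Phi_{ij}(z,\cdot)$ equals $0$ on $[-2L,-L]$ and equals $\sum_l\varsigma_l$ on $[L,2L]$, except for a set of $z$ whose measure vanishes as $L\to\infty$. The left interval shows that $\kappa_s\to0$ in probability. The right interval then shows that

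$$\sum_l\varsigma_l=0.\tag{12}$$

Consequently $F^s_{ij}\to\Phi_{ij}$. Almost everywhere, $\Phi_{ij}\in\{0,1\}$ and $\sum_{i,j}\Phi_{ij}\le1$.

Now fix $L>0$ and $L'>L+1$. If $s$ is large, $|\tau|\le L$ and $\Gamma(z,a+\tau)\le L'-L-1$, then (∗) gives

$$q\big(g_s(z,(a+\tau)/N)\big)=\sum_{|j|\le L'}F^s_{1j}(z,\tau).$$

By (10), the excluded set has $\lambda$-measure at most $CL/(L'-L-1)$. Letting $s\to\infty$ and then $L'\to\infty$, we see that the left side converges to $\Phi=\sum_j\Phi_{1j}$. By (9),

$$\int\Phi(z,\tau)\,d\gamma(z)=\tfrac12\quad\text{for almost every }\tau\in\mathbb R.\tag{13}$$

*Step 4: the limit has a single slope.* Group the terms of (11) by slope:

$$\Phi_{ij}(z,\tau)=\sum_\sigma\varphi_\sigma(\tau-\sigma\cdot z).$$

Each step function $\varphi_\sigma$ vanishes near $-\infty$ and equals a constant $d_\sigma$ near $+\infty$. By (12), $\sum d_\sigma=0$.

Take $z$ in an open set on which the finitely many numbers $\sigma\cdot z$ are far apart, and order the slopes by these numbers. Evaluating $\Phi_{ij}$ between consecutive numbers shows that every initial partial sum of the $d_\sigma$ is nonnegative. Replacing $z$ by $-z$ shows the same for the complementary sums. Hence every $d_\sigma$ is zero.

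Thus the $\varphi_\sigma$ have compact supports, and for the same $z$ their translates have disjoint supports. Each $\varphi_\sigma$ is therefore, almost everywhere, the indicator of a finite union of intervals.

It follows that $\sum_{i,j}\Phi_{ij}$ is a sum of indicators of slabs $\{\tau-\sigma\cdot z\in I\}$. Two slabs with different slopes overlap in positive $\lambda$-measure, whereas the sum is at most one. So all slabs have one slope $\sigma$, and $\Phi=\mathbf 1_B(\tau-\sigma\cdot z)$ for some $B\subset\mathbb R$.

By (13), the convolution of $\mathbf 1_B-\frac12$ with $\mathcal N(0,|\sigma|^2)$ vanishes. The Fourier transform of this measure is smooth and has no zeros, so the bounded function $\mathbf 1_B-\frac12$ vanishes almost everywhere. This is impossible. ∎

**Corollary 4.1.** *Fix $r\ge1$, and let $\mathcal G_n$ consist of the networks in $\mathcal S_n$ whose parameters are bounded by $n^2$. For problem (5), the three assumptions of [1, Theorem 4.1] hold. For every choice of minimizers $g_n^*$, and for every near-optimal sequence, the generated expectation of $q$ fails to converge to $k(y;q)$ at almost every $y\in[0,1]$.*

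*Proof.* The loss is continuous on the compact parameter set, so minimizers exist. The families are nested, and (8) shows that the minimal loss tends to zero. The other two assumptions are immediate.

By (8), Theorem 4.1 applies to any near-optimal sequence along $n=4N_s$. Convergence on a set $E$ of positive measure would contradict it, by dominated convergence. ∎

## 5. Convergence analysis

The examples concern losses of order $1/n$ and generators within a bounded factor of optimality. We now show that both restrictions are needed. In this section the dimensions are arbitrary, and $\mu_Y$ has a bounded density $p$.

We use two elementary facts. First, $e(g_n)\to0$ whenever

$$\big\|p\,\big(k^{g_n}(\cdot\,;q)-k(\cdot\,;q)\big)\big\|_1\to0\quad\text{for all }q\in C_c^1(\mathbb R^{N_X}).\tag{14}$$

Indeed, take a countable set of such $q$ that is uniformly dense. Every subsequence has a further subsequence along which the posteriors converge vaguely, and hence weakly, at almost every $y$. Dominated convergence finishes the argument. The same reasoning applies to random generators, with expectations in both statements.

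Second, fix $q\in C_c^1$ and abbreviate the expectations in (14) to $k_n$ and $k$. Let $\chi$ be a Schwartz probability density, and put $\chi_h=h^{-N_Y}\chi(\cdot/h)$. For $|\phi|\le1$ and $h\le1$, the critic $q(x)\int\phi(y')\chi_h(y'-y)\,dy'$ is $(C/h)$-Lipschitz. Hence

$$\|(pk_n)*\chi_h-pk\|_1\le Cw(g_n)/h+\|(pk)*\chi_h-pk\|_1.\tag{15}$$

This is an averaged form of the idea behind the perturbed evaluation in [1, Theorem 4.2], which our examples do not contradict. The first theorem combines it with a standard inverse estimate.

**Theorem 5.1.** *Suppose that, for every $z$, the map $g_n(z,\cdot)$ is continuous and has at most $P_n$ affine pieces on each line parallel to a coordinate axis. If $P_nw(g_n)\to0$, then $e(g_n)\to0$. In particular, generators in $\mathcal A_n$ or $\mathcal S_n$ with $w(g_n)=o(1/n)$ converge in mean.*

*Proof.* The variation of $q$ along any line is at most a constant, since $q\in C_c^1$. Thus $k_n$ has variation at most $CP_n$ on each axis-parallel line. Shifting one coordinate at a time gives, for $|\beta|\le h\le1$ and any $R$,

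$$\|(pk_n)(\cdot+\beta)-pk_n\|_1\le C\|p(\cdot+\beta)-p\|_1+C_RP_nh+C\mu_Y(|y|>R).$$

Choose $h=h_n$ with $w(g_n)/h\to0$ and $P_nh\to0$, and take $\chi$ supported in the unit ball. Letting $n\to\infty$ and then $R\to\infty$ gives $\|pk_n-(pk_n)*\chi_h\|_1\to0$. Now (15) yields (14). For the two families, we can take $P_n=n+1$. ∎

The second theorem builds the perturbation of the measurement into the network. It needs no additional latent coordinate, even if all existing ones are in use. Its Fourier estimate is related to velocity averaging [14].

**Theorem 5.2.** *Suppose that $p$ also has bounded variation. Let $g_n$ be uniformly bounded generators with $0<w(g_n)\to0$, and let $K_n\to\infty$. There are vectors $\beta_n\in\mathbb R^{N_Y}$ such that*

$$\tilde g_n(z,y)=g_n(z,y+z_1\beta_n)$$

*satisfies $e(\tilde g_n)\to0$, and $w(\tilde g_n)\le K_nw(g_n)$ for all large $n$.*

*Proof.* Write $w_n=w(g_n)$. Subtracting $d(0,y)$ from a 1-Lipschitz critic $d$ does not change the loss, because the measurement marginals agree. The resulting critic is 2-Lipschitz and uniformly bounded on the generators' outputs. The substitution $y\mapsto y-z_1\beta$ and the bound $\|p(\cdot-z_1\beta)-p\|_1\le C|z_1||\beta|$ then give

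$$w(\tilde g_n)\le w_n+C|\beta|.\tag{16}$$

Choose integers $R\to\infty$ with $8^R\le K_n$ and $4^Rw_n\to0$. Take $\beta=h\zeta$, where $\zeta$ is standard Gaussian, $h=2^lw_n$, and $l$ is independent and uniform on $\{R+1,\dots,2R\}$. By (16), the required loss bound holds with probability tending to one.

Fix $q\in C_c^1$, and put

$$H(z,y)=p(y)\,q(g_n(z,y)),\qquad\tilde H(y)=\int H(z,y+z_1\beta)\,d\gamma(z).$$

Then $\|\tilde H-p\,k^{\tilde g_n}\|_1\le C|\beta|$. Let hats denote Fourier transforms in $y$, and put $\mathcal E(\omega)=\int|\hat H(z,\omega)|^2d\gamma(z)$. Since $p$ is bounded, $\int\mathcal E\le C$. With $\chi$ the standard Gaussian density, the transform of $\tilde H-(pk_n)*\chi_h$ is

$$D(\omega)=\int\hat H(z,\omega)\big(e^{iz_1\beta\cdot\omega}-e^{-x^2/2}\big)\,d\gamma(z),\qquad x=h|\omega|.$$

We claim that

$$\mathbb E_\zeta|D(\omega)|^2\le C\min(x,1/x)\,\mathcal E(\omega).$$

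For $x\le1$, this follows from the Cauchy–Schwarz inequality. For $x\ge1$, the density of $\beta\cdot\omega$ is at most $1/x$. Plancherel's theorem in $z_1$ then bounds the first term, and $e^{-x^2}\le1/x$ bounds the second.

The average of $\min(x,1/x)$ over $l$ is at most $4/R$. Therefore $\mathbb E\|\tilde H-(pk_n)*\chi_h\|_2^2\le C/R$. The right side of (15) tends to zero uniformly in $l$. It follows that $p\,k^{\tilde g_n}\to pk$ in expected $L^1$ norm on bounded sets. The convergence is global because both functions are bounded by $Cp$.

By (14), $\mathbb E\,e(\tilde g_n)\to0$. Markov's inequality now gives realizations $\beta_n$ with both properties. ∎

**Remark 5.1.** If the first layer is a general affine map of $(z,y)$, then $\tilde g_n$ differs from $g_n$ by a rank-one change of that layer. Applied to (8), Theorem 5.2 shows that the loss bound $K/N_s$ in Theorem 4.1 cannot be relaxed to $K_s/N_s$ for any $K_s\to\infty$. Theorem 3.2 gives the corresponding statement for Corollary 3.1.

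### 5.1. Comparison with the Partial-GP approach

For problem (2), apply Theorem 3.1 with $\delta=1/2$ and $\epsilon=\min(1,2v(g))$. Since $w\le v$,

$$w(g)\,v(g)\ge c/n\qquad\text{for all }g\in\mathcal A_n.$$

Theorem 3.2 attains this bound up to constants for every $J\in[1,\sqrt n]$. In particular, $\inf_{\mathcal A_n}v\asymp n^{-1/2}$. The two penalties select opposite ends of this trade-off.

| Near-optimal in $\mathcal A_n$ for | Joint loss $w$ | Mean posterior error $e$ |
|---|---|---|
| Full-GP | $\asymp n^{-1}$ | $\asymp1$ |
| Partial-GP | $\asymp n^{-1/2}$ | $O(n^{-1/2})$ |

For problem (5), the map $(z,y)\mapsto f_{\mathbf 1\{z_1>0\}}(y)$ is an exact generator. Networks with one hidden layer and a bounded, nonconstant activation are dense in $L^1$ of every finite measure on Euclidean space [15]. A bounded ramp is a difference of two ReLUs, so $\min_{\mathcal G_n}v\to0$. Thus the Partial-GP minimizers converge in mean over the same families for which the Full-GP minimizers do not.

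## 6. Conclusions and Outlook

The convergence statement of [1, Theorem 4.1] is false for exact minimizers over ReLU networks with one hidden layer, for a Gaussian latent vector of any dimension. For piecewise affine generators in problem (2), the failure obeys a sharp trade-off: lowering the joint loss from order $n^{-1/2}$ to order $1/n$ raises the best attainable Partial-GP loss from order $n^{-1/2}$ to order one. Under the assumptions of Section 5, convergence in mean follows from a loss of $o(1/n)$, or can be obtained by giving up an arbitrarily slowly growing factor in the loss.

These results concern population losses and do not dispute the numerical findings of [1]. The lower bound in Theorem 4.1 is not explicit, and it is proved only along a sparse sequence of widths. Two questions remain open: (i) whether optimality can force divergence for deep networks whose capacity is measured by their parameter count, and (ii) whether it can do so under additive Gaussian measurement noise, which our singular examples do not cover.

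## References

1. D. Ray, J. Murgoitio-Esandi, A. Dasgupta, A. A. Oberai, Solution of physics-based inverse problems using conditional generative adversarial networks with full gradient penalty, arXiv:2306.04895. Theorem numbers refer to the June 2023 preprint.
2. J. Adler, O. Öktem, Deep Bayesian inversion, arXiv:1811.05910.
3. M. Haas, S. Richter, Statistical analysis of Wasserstein GANs with applications to time series forecasting, arXiv:2011.03074.
4. S. Liu, X. Zhou, Y. Jiao, J. Huang, Wasserstein generative learning of conditional distribution, arXiv:2112.10039.
5. J. Chemseddine, P. Hagemann, G. Steidl, C. Wald, Conditional Wasserstein distances with applications in Bayesian OT flow matching, J. Mach. Learn. Res. 26 (2025), arXiv:2403.18705.
6. A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, Ann. Inst. H. Poincaré Probab. Statist. 43 (2007) 1–13.
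7. J. Blanchet, M. Larsson, J. Park, J. Wiesel, Bounding adapted Wasserstein metrics, arXiv:2407.21492.
8. F. Altekrüger, P. Hagemann, G. Steidl, Conditional generative models are provably robust: pointwise guarantees for Bayesian inverse problems, Trans. Mach. Learn. Res. (2023), arXiv:2303.15845.
9. P. Hagemann, J. Hertrich, F. Altekrüger, R. Beinert, J. Chemseddine, G. Steidl, Posterior sampling based on gradient flows of the MMD with negative distance kernel, ICLR 2024, arXiv:2310.03054.
10. B. Bailey, M. Telgarsky, Size-noise tradeoffs in generative networks, NeurIPS 2018, arXiv:1810.11158.
11. Y. Yang, Z. Li, Y. Wang, On the capacity of deep generative networks for approximating distributions, arXiv:2101.12353.
12. C. Villani, Optimal Transport: Old and New, Springer, 2009.
13. Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR-Izv. 7 (1973) 345–356.
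14. F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988) 110–125.
15. K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks 4 (1991) 251–257.
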